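# How the Range of Adaptive Stepsizes Determines When Adam, AdaBelief and Aida Overfit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several optimizers narrow the range of their adaptive stepsizes in the hope of generalizing like SGD with momentum. We determine what this achieves on smooth convex losses. Let the stepsizes lie within a factor $1+\delta$ of each other, let $n$ be the sample size, and let $\tau$ be the stepsize times the number of iterations. Firstly, we bound the generalization gap of Adam and AdaBelief by order $\tau\min\{e^{C\delta^2\tau}/n,\ \delta+1/n\}$ in normalized units. Secondly, we construct problems on which the unmodified optimizers attain the order $\delta\tau$ once $\tau\ge C\delta^{-2}\log n$. For $\delta$ polynomially larger than $n^{-1/2}$, their worst-case time to overfit is therefore $\Theta(\delta^{-2}\log n)$, compared with $\Theta(n)$ for SGD. Thirdly, we show that the layerwise projections of Aida make this time depend on the number of layers. With few layers, of any width, Aida obeys the same law. With order $n$ layers and a small projection stabilizer, its time to overfit is $\Theta(1/\delta)$, the shortest that the range permits.

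## I. Introduction

Stochastic gradient descent (SGD) with momentum is the usual reference for generalization in deep learning. Given stochastic gradients $\boldsymbol g_t$, it performs

$$
\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad \boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\alpha_t\boldsymbol m_t. \tag{1}
$$

Adaptive optimizers such as Adam [1] give each coordinate its own stepsize, and they sometimes generalize worse [2]. AdaBound [3] and RAdam [4] respond by limiting the spread of these stepsizes.

Zhang, Niwa and Kleijn [6] turned this into a design principle: a narrower range brings an optimizer closer to (1) and should improve generalization. They observed that the position of $\epsilon$ in AdaBelief [5] narrows the range. Their optimizer Aida narrows it further through mutual projections of $\boldsymbol m_t$ and $\boldsymbol g_t$ in each layer. See [7] for a continuation. The evidence on generalization in [6], [7] is experimental. It leaves open how narrow the range must be, and whether the way it is narrowed matters.

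Smooth convex losses are a natural setting for these questions, because the reference method is well understood there. Algorithmic stability [8] gives a generalization gap of order $\tau/n$ for SGD [9] and for SGD with momentum [10].

Less is known for adaptive methods. The example in [2] uses $\epsilon=0$ and does not restrict the range. The stability bound in [11] allows nonconvex losses, but it omits momentum and grows exponentially in the number of iterations for fixed $\beta_2$, however narrow the range. The overfitting examples for gradient methods in [12]–[14] use nonsmooth losses. On smooth convex losses, exponential instability is known for Nesterov's method [15], and overfitting is known for sharpness-aware methods [16].

Our contributions are as follows. Firstly, we prove that the range enters the instability rate of Adam and AdaBelief *quadratically*. These methods keep the generalization bound of SGD up to time $\delta^{-2}$, whereas the range alone guarantees this only when $\delta=O(1/n)$.

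Secondly, we prove a matching lower bound for the actual optimizers. It holds for every $\beta_1,\beta_2\in(0,1)$ and arbitrarily small stepsizes, in dimension $O(n)$. At the classical training time $\tau=\sqrt n$, the threshold between generalization and overfitting is $\delta\asymp n^{-1/4}\sqrt{\log n}$.

Thirdly, we analyse Aida. Its projections can react strongly to tiny changes in a gradient, so the stability argument does not apply directly. We obtain a bound that depends on the number of layers but not on their widths, and we show that dependence on the number of layers is necessary. Table I in Section IV summarizes the results.

**Notations:** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and products and functions of vectors act entrywise. We write $[n]=\{1,\dots,n\}$. The parameters $\beta_1,\beta_2\in(0,1)$ are fixed. Positive constants $c,C$ and those in $O(\cdot)$ depend only on them and may change between occurrences. Fix $\varrho$ with $\max\{\beta_1,\sqrt{\beta_2}\}<\varrho<1$. For a sequence $x$, put

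$$
\bar x_t=(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}x_j,\qquad
\mathsf V_t[x]=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j\le t}\beta_2^{t-j}x_j,\qquad
H_t(x)=\sum_{j\le t}\varrho^{t-j}\|x_j\|.
$$

## II. Problem Setup and the Impact of $\epsilon$ on the Range

A *problem* consists of a distribution of examples $z$ and integrable losses $f(\cdot;z):\mathbb R^d\to\mathbb R$. Each loss is convex and $L$-smooth, with $\|\nabla f\|\le G$ and $\|\nabla f\|_\infty\le G_\infty$. Let $F$ be the population loss and $F_S$ the average loss on an i.i.d. sample $S=(z_1,\dots,z_n)$, where $n\ge2$.

The optimizer starts at a fixed $\boldsymbol\theta_0$ with $\boldsymbol m_0=0$. It uses $\boldsymbol g_t=\nabla f(\boldsymbol\theta_{t-1};z_{i_t})$, where the $i_t$ are independent and uniform on $[n]$. We study

$$
\mathrm{gap}=\mathbb E\,[F(\boldsymbol\theta_T)-F_S(\boldsymbol\theta_T)].
$$

With a constant common stepsize $\eta$, all three optimizers take the form

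$$
\hat{\boldsymbol v}_t=\mathsf V_t[\boldsymbol w^2],\qquad
\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\alpha_t\,\psi(\hat{\boldsymbol v}_t)\,\boldsymbol m_t,\qquad \alpha_t=\frac{\alpha}{1-\beta_1^t}. \tag{2}
$$

We set $\tau=\alpha T$. The methods differ as follows.

- **Adam:** $\boldsymbol w_t=\boldsymbol g_t$, $\psi(v)=(1+\sqrt v/\epsilon)^{-1}$ and $\alpha=\eta/\epsilon$.
- **AdaBelief:** $\boldsymbol w_t=\boldsymbol m_t-\boldsymbol g_t$, $\psi(v)=(1+v/\bar\epsilon)^{-1/2}$ and $\alpha=\eta/\sqrt{\bar\epsilon}$, where $\bar\epsilon=\epsilon/(1-\beta_2)$. As in [6, Sec. II], the second $\epsilon$, outside the root, is dropped.
- **Aida**, with its default of two projections and $\ell$ layers: $\psi$ and $\alpha$ are those of AdaBelief, and $\boldsymbol w=\gamma\boldsymbol m-\gamma'\boldsymbol g$ in each layer.

Aida has a projection stabilizer $\xi>0$. Within a layer, let $P=\langle\boldsymbol m,\boldsymbol g\rangle$, $a=P/(\|\boldsymbol g\|^2+\xi)$ and $b=P/(\|\boldsymbol m\|^2+\xi)$. The two projections give

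$$
\gamma=\frac{ab^2P}{b^2\|\boldsymbol m\|^2+\xi},\qquad \gamma'=\frac{a^2bP}{a^2\|\boldsymbol g\|^2+\xi}. \tag{3}
$$

Both scalars lie in $[0,1]$ by the Cauchy–Schwarz inequality.

In all cases $\|\boldsymbol w_t\|_\infty\le2G_\infty$. The multipliers $\psi(\hat{\boldsymbol v}_t)$ therefore lie in $[1/(1+\delta),1]$, where

$$
\delta=\frac{2G_\infty}{\epsilon}\quad\text{for Adam},\qquad
\delta=\sqrt{1+4G_\infty^2/\bar\epsilon}-1\quad\text{for AdaBelief and Aida}. \tag{4}
$$

We call $1+\delta$ the *range* and assume $\delta\le1$. As a function of $\sqrt v\in[0,2G_\infty]$, either $\psi$ has Lipschitz constant at most $3\delta/(2G_\infty)$. We can rewrite (2) as

$$
\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\alpha_t(\boldsymbol m_t-\boldsymbol q_t), \tag{5}
$$

where $\boldsymbol q_t=(1-\psi(\hat{\boldsymbol v}_t))\boldsymbol m_t$ satisfies $\|\boldsymbol q_t\|\le\delta G$.

## III. Generalization Analysis

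### A. Motivation and upper bounds

Consider two runs at distance $Y$ whose gradients differ by $A$. Convexity decreases $Y^2$ at a rate of order $A^2/L$. If $\boldsymbol q_t$ is an $O(\delta)$-Lipschitz function of the gradients, adaptivity increases $Y^2$ at a rate of order at most $\delta AY$. The net rate is then $O(\delta^2LY^2)$.

For Aida, this Lipschitz property holds once the scalars (3) are held fixed. We handle their dependence on the data by a counting argument.

**Theorem 1.** *Suppose $\alpha L\le c$.*

*(a) Every method of the form (2), with arbitrary multipliers in $[1/(1+\delta),1]$, satisfies*
$$|\mathrm{gap}|\le CG^2\tau\,(1/n+\delta).$$

*(b) Adam and AdaBelief satisfy*
$$|\mathrm{gap}|\le CG^2\tau\,e^{C\delta^2L\tau}/n.$$

*(c) Aida with $\ell$ layers and any $\xi>0$ satisfies*
$$
|\mathrm{gap}|\le CG^2\tau\,e^{C\delta^2L\tau}\left[\frac1n+\Big(\frac{\delta^2\ell\log^4(nT)}{n}\Big)^{1/3}\right].
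$$
*The same holds for any other rule that selects the layerwise scalars in $[0,1]$.*

### B. Comparison of two runs

Fix the indices $i_1,\dots,i_T$. Consider two runs of (5), from the same initial point, on fixed samples $S$ and $S'$. The symbol $\Delta$ denotes the difference between the runs.

**Lemma 1.** *Suppose $\alpha L\le c$ and the runs use different examples in $D$ steps. Suppose $\Delta\boldsymbol q_t=\boldsymbol u_t+\boldsymbol\zeta_t$, where, for constants $\kappa\in[0,1]$ and $\nu,\sigma\ge0$,*
$$
\|\boldsymbol u_t\|\le C\kappa H_t(\Delta\boldsymbol g)+\nu,\qquad \mathbb E\|\boldsymbol\zeta_t\|^2\le\sigma^2,
$$
*and $\boldsymbol\zeta_t$ has mean zero given $\boldsymbol u_t$ and the past. Then*
$$
(\mathbb E\|\Delta\boldsymbol\theta_T\|^2)^{1/2}\le Ce^{C\kappa^2L\tau}\mathcal B,\qquad
\mathcal B=\alpha DG+\tau\nu+\alpha\sqrt T\sigma .
$$

*Proof.* Let $\boldsymbol a_t$ be the difference of $\nabla f(\cdot;z_{i_t})$ at the two iterates of time $t-1$. Let $I_t$ indicate that the examples differ at step $t$. Then $\|\Delta\boldsymbol g_t-\boldsymbol a_t\|\le2GI_t$. Put $A_t=H_t(\boldsymbol a)$ and $B_t=\nu+GH_t(I)$. We have

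$$
\|\Delta\boldsymbol m_t\|+\|\Delta\boldsymbol m_{t-1}\|\le C(A_t+B_t),\qquad
\sum_{t\le u}A_t^2\le C\sum_{t\le u}\|\boldsymbol a_t\|^2,\qquad
\alpha\sum_{t\le T}B_t\le C\mathcal B.
$$

We use the standard momentum substitution [17], $\boldsymbol y_t=\Delta\boldsymbol\theta_t-\frac{\alpha\beta_1}{1-\beta_1}\Delta\boldsymbol m_t$. Since $0\le\alpha_t-\alpha\le C\alpha\beta_1^t$, it gives

$$
\boldsymbol y_t=\boldsymbol y_{t-1}-\alpha\boldsymbol a_t+\alpha\boldsymbol e_t+\alpha_t\boldsymbol\zeta_t,\qquad
\|\boldsymbol e_t\|\le C(\kappa_tA_t+B_t),\qquad \kappa_t=\kappa+\beta_1^t.
$$

Convexity and smoothness imply $\langle\Delta\boldsymbol\theta_{t-1},\boldsymbol a_t\rangle\ge\|\boldsymbol a_t\|^2/L$. Hence the conditional mean of $\|\boldsymbol y_t\|^2-\|\boldsymbol y_{t-1}\|^2$ is at most

$$
-\frac{2\alpha}{L}\|\boldsymbol a_t\|^2+C\alpha^2(A_t^2+B_t^2+\sigma^2)+C\alpha\|\boldsymbol y_{t-1}\|(\kappa_tA_t+B_t).
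$$

By Young's inequality, $C\kappa_t\|\boldsymbol y_{t-1}\|A_t\le c'A_t^2/L+C'L\kappa_t^2\|\boldsymbol y_{t-1}\|^2$, with $c'$ as small as needed. After summation, half of the negative term absorbs all terms in $A_t^2$. Writing $Y_t^2=\mathbb E\|\boldsymbol y_t\|^2$, we obtain

$$
Y_u^2+\frac\alpha L\sum_{t\le u}\mathbb E\|\boldsymbol a_t\|^2
\le C\alpha L\sum_{t\le u}\kappa_t^2Y_{t-1}^2+C\mathcal B\max_{t<u}Y_t+C\mathcal B^2. \tag{6}
$$

Take running maxima, absorb the middle term by Young's inequality, and apply Gronwall's inequality. This gives $\max_tY_t\le Ce^{C\kappa^2L\tau}\mathcal B$. Finally, $\|\Delta\boldsymbol\theta_T\|\le\|\boldsymbol y_T\|+C\alpha(A_T+B_T)$, and the sum on the left of (6) controls $\alpha^2\mathbb EA_T^2$. ∎

For $\boldsymbol\gamma\in[0,1]^{2\ell T}$, let $\Theta(S,\boldsymbol\gamma)$ be the output of Aida when its scalars are prescribed to be $\boldsymbol\gamma$. AdaBelief is the case in which all scalars equal one.

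For two runs of Adam, or two runs with the same $\boldsymbol\gamma$, the triangle inequality gives

$$
\|\Delta\boldsymbol w_j\|\le\|\Delta\boldsymbol m_j\|+\|\Delta\boldsymbol g_j\|,\qquad
\|\Delta\sqrt{\hat{\boldsymbol v}_t}\|\le\sum_{j\le t}\beta_2^{(t-j)/2}\|\Delta\boldsymbol w_j\|.
$$

Using $\|\boldsymbol m_t\|_\infty\le G_\infty$, we conclude that

$$
\|\Delta\boldsymbol q_t\|\le\delta\|\Delta\boldsymbol m_t\|+\tfrac32\delta\|\Delta\sqrt{\hat{\boldsymbol v}_t}\|\le C\delta H_t(\Delta\boldsymbol g). \tag{7}
$$

### C. The points reachable through layerwise scalars

The next lemma applies Maurey's sampling method [18] inside the optimizer's recursion.

**Lemma 2.** *Fix $S$ and the indices, and let $\mathcal R=CG\delta\tau e^{C\delta^2L\tau}$. The set $\mathcal K(S)=\{\Theta(S,\boldsymbol\gamma):\boldsymbol\gamma\in[0,1]^{2\ell T}\}$ has diameter at most $\mathcal R$. For each integer $1\le k\le n$, it is covered by $\exp(Ck\ell\log^2(nT))$ balls of radius $\mathcal R/\sqrt k$.*

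*Proof.* The diameter bound is Lemma 1 with $\kappa=D=\sigma=0$ and $\nu=2\delta G$.

Fix $\boldsymbol\gamma$. Let $U_t$ be independent Bernoulli variables with mean $p=\min\{1,k/T\}$. Define a second run of (5) with correction $(U_t/p)\tilde{\boldsymbol q}_t$. The vector $\tilde{\boldsymbol q}_t$ is computed like $\boldsymbol q_t$ from the second run's own gradients, with two changes. Scalars from the last $W=\lceil C\log(2k)\rceil$ steps are rounded to multiples of $1/k$, and older scalars are set to zero.

These changes alter each entry of $\sqrt{\hat{\boldsymbol v}_t}$ by at most $2G_\infty(1/k+\beta_2^{W/2})$. They therefore alter $\boldsymbol q_t$ by at most $C\delta G/k$. By (7), Lemma 1 applies with

$$
\boldsymbol\zeta_t=(U_t/p-1)\tilde{\boldsymbol q}_t,\qquad \kappa=\delta,\qquad D=0,\qquad\nu=C\delta G/k,\qquad\sigma^2=\delta^2G^2T/k.
$$

By Markov's inequality, some outcome has $\sum_tU_t\le4k$ and ends within $\mathcal R/\sqrt k$ of $\Theta(S,\boldsymbol\gamma)$. Its endpoint is determined by at most $4k$ times and $2\ell W$ rounded scalars for each time. There are at most $[(T+1)(k+1)^{2\ell W}]^{4k}$ such descriptions. ∎

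*Proof of Theorem 1.* We use the standard bound $|\mathrm{gap}|\le G\max_i\mathbb E\|\Delta\boldsymbol\theta_T\|$, where $S'$ is $S$ with its $i$th example redrawn [8], [9]. Here $\mathbb ED\le T/n$. Part (a) follows from Lemma 1 with $(\kappa,\nu,\sigma)=(0,2\delta G,0)$. Part (b) follows from (7) and Lemma 1 with $(\kappa,\nu,\sigma)=(\delta,0,0)$.

For (c), partition $[n]$ into blocks with sizes between $J$ and $2J$. For a block $\mathcal J$, define

$$
Z(\boldsymbol\theta)=F(\boldsymbol\theta)-\frac1{|\mathcal J|}\sum_{i\in\mathcal J}f(\boldsymbol\theta;z_i).
$$

The gap is a weighted average of $\mathbb EZ(\boldsymbol\theta_T)$ over the blocks.

Let $S'$ be $S$ with this block redrawn. Lemma 1 with $\sigma=0$ is deterministic, so it applies to the scalars that Aida actually selects. Thus $\boldsymbol\theta_T$ lies within $CG\alpha De^{C\delta^2L\tau}$ of $\mathcal K(S')$, and $\mathbb ED\le2TJ/n$.

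Condition on $S'$ and the indices. The set $\mathcal K(S')$ is now fixed. The process $Z$ is centered and $2G$-Lipschitz, and its increments are sub-Gaussian with parameter $CG\|\boldsymbol\theta-\boldsymbol\theta'\|/\sqrt J$.

Join a fixed point of $\mathcal K(S')$ to every other point through the covers of Lemma 2 with $k=1,4,16,\ldots\le n$. Level $k$ has at most $\exp(Ck\ell\log^2(nT))$ links, each of length at most $C\mathcal R/\sqrt k$. Its expected largest increment is therefore at most $CG\mathcal R\sqrt{\ell/J}\log(nT)$. The last link costs at most $CG\mathcal R/\sqrt n$. Applying this to $Z$ and to $-Z$ gives

$$
|\mathrm{gap}|\le CG^2\tau e^{C\delta^2L\tau}\big(J/n+\sqrt{X/J}\big),\qquad X=\delta^2\ell\log^4(nT).
$$

If $X\le n$, take $J=\lceil(n^2X)^{1/3}\rceil$. If $X>n$, use part (a). ∎

## IV. Lower Bounds

### A. Motivation and statement

The order $G^2\tau/n$ is unavoidable for every method in Theorem 1(a). To see this, take $z$ uniform on $[2n]$, $f(\boldsymbol\theta;z)=-G\boldsymbol\theta[z]$ with $G=G_\infty$, and $\boldsymbol\theta_0=0$. The output is nonnegative, is supported on the sample, and has coordinate sum at least $G\tau/2$. Hence

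$$
\mathrm{gap}\ge G^2\tau/(4n). \tag{8}
$$

To obtain larger gaps, we let the loss write a very weak signature of the training set into the parameters. The adaptive stepsizes then amplify this signature until it causes a large loss on unseen examples.

**Theorem 2.** *Fix any $\eta,\epsilon,L>0$ with $\alpha L\le c$. Let $n\ge C$, $T\ge Cn\log n$ and $C/n\le\delta\le c$, and let $G_\infty$ be determined by (4). In each of the following cases there is a problem with $d\le Cn$, $G=\sqrt d\,G_\infty$ and $\boldsymbol\theta_0=0$ for which*
$$\mathrm{gap}\ge cG^2\tau\delta.$$

*(a) The method is Adam, AdaBelief, or Aida with one layer and $\xi\le G_\infty^2$, and $L\tau\ge C\delta^{-2}\log n$.*

*(b) The method is Aida with one parameter per layer and $\xi\le n^{-13}G_\infty^2$, and $L\tau\ge C/\delta$.*

*For Adam and AdaBelief in case (a), let $\max\{1/n,1/(\delta L\tau)\}\le\lambda\le c$. There is also a problem with these $d,G,\boldsymbol\theta_0$ specifications for which $0\le\inf F\le CG^2\tau/n$ and*
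$$
\mathbb EF(\boldsymbol\theta_T)\ge cG^2\tau\lambda\delta,\qquad
\mathbb EF_S(\boldsymbol\theta_T)\le CG^2\tau\big(\lambda^2\delta^2+\delta/\sqrt n+1/n\big). \tag{9}
$$

### B. Construction of the problem

We rescale the loss and the parameters, together with $\eta,\epsilon,\xi$, so that $G_\infty=1/2$ and $L=14$. This preserves $\delta$, $\alpha L$, $\xi/G_\infty^2$ and $\mathrm{gap}/(G^2\tau)$. We may assume $\tau\ge1$. Let $h_\lambda(r)=\max_{|a|\le\lambda}(ar-a^2/2)$ be the Huber function. Its derivative clips $r$ to $[-\lambda,\lambda]$.

An example is a uniform pair $z=(j,\omega)$, with a *tag* $j\in[2n]$ and a *label* $\omega$ from a set of at most four elements. The parameters are $\boldsymbol y\in\mathbb R^{2n}$ and $k$ *cells* $\boldsymbol x_i=(\boldsymbol x_i^+,\boldsymbol x_i^-)$. Write $\boldsymbol x^{[1]}=\boldsymbol x$, and write $\boldsymbol x^{[-1]}$ for $\boldsymbol x$ with its halves exchanged.

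Each cell has a loss $\phi$, a linear read-out $s$ and a linear seed $\pi$. Exchanging the halves preserves $\phi$ and negates $s$.

**Cell I**, for case (a), has halves in $\mathbb R^2$ and labels $(\zeta,\varsigma)\in\{\pm1\}^2$. Let $p$ be the sum of the two entries of $\boldsymbol x^+-\boldsymbol x^-$, and let $s$ be the first entry minus the second. Set

$$
\phi=\langle\boldsymbol e,\boldsymbol x^++\boldsymbol x^-\rangle+h_\lambda(p+\zeta\vartheta s),\qquad
\boldsymbol e=\frac{\varsigma}{16}(3+\zeta,\,3-\zeta),\qquad \pi=-s.
$$

Here $\lambda\le1/32$, and $\vartheta$ is a small constant multiple of $\delta$ fixed in Appendix A. For Aida we append $Mk$ coordinates, where $M$ is a large constant, and add half their sum to the loss. This term does not depend on $z$, so it cancels in the gap.

**Cell II**, for case (b), has scalar halves and labels $\omega\in\{0,1\}$. Set $\lambda=1$ and

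$$
\phi=e\,(x^++x^-),\qquad e=\omega/4,\qquad s=x^+-x^-,\qquad\pi=x^+.
$$

Let $c_2$ be a constant fixed below, and let $k=\lceil6n/c_2^2\rceil$. Hoeffding's inequality and a union bound give vectors $\boldsymbol u_B\in\{\pm1\}^k$, indexed by $B\subseteq[2n]$, with $|\langle\boldsymbol u_B,\boldsymbol u_{B'}\rangle|\le c_2k$ for $B\ne B'$.

Put $c_1=(1-\beta_1)/8$, $T_1=\lfloor c_1^2T/8\rfloor$ and $y_*=c_1\alpha T_1/(4n)$. Define

$$
\Lambda_B=\sum_{j\in B}(\boldsymbol y[j]-y_*)-\frac{c_1\tau}4+n^{-3}\sum_{i=1}^k\pi\big(\boldsymbol x_i^{[\boldsymbol u_B[i]]}\big).
$$

Let $\Phi$ be the Moreau envelope, with parameter one, of $n^{-3}\max\{0,\max_B\Lambda_B\}$. For a radius $R$ fixed below, let

$$
P_j=\min_{\boldsymbol a\in\mathcal C_j}\sum_{i=1}^kh_{1/8}\big(s(\boldsymbol x_i)-\boldsymbol a[i]\big),\qquad
\mathcal C_j=R\,\mathrm{conv}\{\pm\boldsymbol u_B:B\ni j\}.
$$

The loss is

$$
f(\boldsymbol\theta;j,\omega)=h_{1/4}\big((\tau-\boldsymbol y[j])_+\big)+\sum_{i=1}^k\phi(\boldsymbol x_i;\omega)+\Phi+P_j. \tag{10}
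$$

The four terms are convex, with smoothness constants at most $1,8,1,4$. Every gradient entry is at most $1/2$ in absolute value. Consequently, each coordinate moves by at most $\alpha/2$ per step, and the first term stays in its linear region.

Penalizing nearly orthogonal directions goes back to Feldman [20]. Storing the sample in the iterate and decoding it by a maximum follows [13]. The cells supply the amplification that is needed for smooth losses. Cell I uses the correlation between a gradient and its stepsize, which Reddi et al. [21] used to show nonconvergence of Adam.

### C. Recording and amplifying the sample

Let $A$ be the set of tags in $S$. Let $\mathcal E$ be the event that every index is drawn at least $T_1/(2n)$ times by step $T_1$, and that the empirical label distribution is within $n^{-1/3}$ of uniform in total variation. Chernoff bounds give $\Pr(\mathcal E)\ge1-n^{-2}$.

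**Lemma 3.** *On $\mathcal E$, we have $\nabla\Phi(\boldsymbol\theta_{t-1})=\chi_tn^{-3}\nabla\Lambda_A$ with $\chi_t\in[0,1]$. There are times $T_1\le t_0<t_1\le T/2$ with $\alpha(t_1-t_0)\le1$ such that $\chi_t=0$ for $t\le t_0$ and $\chi_t=1$ for $t\ge t_1$.*

*Proof.* The gradient of a Moreau envelope is a subgradient at the proximal point. Since $\|\nabla\Lambda_B\|^2\le3n$, moving to that point changes each $\Lambda_B$ by at most $3n^{-2}$. Thus $n^3\nabla\Phi$ is a convex combination of the gradients of those functions among $0,\Lambda_B$ that are within $6n^{-2}$ of the maximum.

Let $N_j(t)$ count the uses of tag $j$ up to step $t$. Since $\alpha/2\le\alpha_t\psi\le\alpha/(1-\beta_1)$,

$$
c_1\alpha N_j(t)-C\tau n^{-3}\le\boldsymbol y_t[j]\le\alpha N_j(t)/c_1.
$$

The seed term in $\Lambda_B$ is $O(\tau n^{-2})$. For $t\le T_1$, every $\Lambda_B$ is therefore at most $-c_1\tau/8+O(\tau n^{-2})$, so $\nabla\Phi=0$.

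For $t\ge T_1$, we have $\boldsymbol y_t[j]\ge2y_*-C\tau n^{-3}$ on $A$ and $\boldsymbol y_t[j]\le0$ off $A$. Hence $\Lambda_A-\Lambda_B\ge y_*-C\tau n^{-2}>6n^{-2}$ for $B\ne A$. Only $0$ and $\Lambda_A$ can contribute.

Finally, $\Lambda_A$ starts above $-9c_1\tau/32$. It increases by at least $c_1\alpha-C\alpha n^{-2}\ge3c_1\alpha/4$ at every step. It thus crosses $[-6n^{-2},6n^{-2}]$ before step $T/2-1$, taking at most $2+Cn^{-2}/\alpha$ steps. ∎

Put $\mu=n^{-6}$. On $\mathcal E$, as long as the terms $P_j$ have contributed no gradient, symmetry gives $\boldsymbol x_{i,t}=\boldsymbol x_t^{[\boldsymbol u_A[i]]}$. Here $\boldsymbol x_t$ is a single reference cell, whose gradient is $\nabla\phi+\mu\chi_t\nabla\pi$. This also holds for Aida with one layer, because all cells share its scalars. The vector of read-outs is $s_t\boldsymbol u_A$, where $s_t=s(\boldsymbol x_t)$.

**Lemma 4.** *Under the assumptions of Theorem 2, there are constants $c_3<C_3$, independent of $k$ and $R$, such that the reference cell satisfies*
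$$
|s_t|\le C_3\lambda\delta\tau\quad(t\le T)\ \text{ on }\mathcal E,\qquad \mathbb E[s_T\mid\mathcal E]\ge c_3\lambda\delta\tau .
$$

The proof is in Appendix A for Cell I and Appendix B for Cell II. The bound on $|s_t|$ uses only the gradients up to step $t$.

*Proof of Theorem 2.* Set $R=C_3\lambda\delta\tau$ and $c_2=c_3/(2C_3)$. On $\mathcal E$, we have $s_t\boldsymbol u_A\in\mathcal C_j$ for every $j\in A$. By induction, $P_j$ and its gradient vanish on the training set throughout the run.

At least half of the tags lie outside $A$. For such a tag, every $\boldsymbol a\in\mathcal C_j$ satisfies $\langle\boldsymbol u_A,\boldsymbol a\rangle\le c_2Rk$. Jensen's inequality over the cells gives $P_j\ge kh_{1/8}((s_T-c_2R)_+)$. By Lemma 4 and a second use of Jensen's inequality, the expected population value of $P_j$ is at least

$$
\tfrac k4\,h_{1/8}(c_3\lambda\delta\tau/2)\ge ck\lambda\delta\tau, \tag{11}
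$$

where we used $\lambda\delta\tau\ge1/14$.

We next bound the other contributions. The first term of (10) and $\Phi$ lie in $[0,C\tau]$. The Huber terms of Cell I are nonnegative. By (15) and Lemma 4, their sum is at most $Ck\lambda^2\delta^2\tau$. The complement of $\mathcal E$ contributes $O(k\tau n^{-2})$.

For the linear terms, let $\boldsymbol\Delta$ be the population mean of $\boldsymbol e$ minus its sample mean. Then $\mathbb E\boldsymbol\Delta=0$ and $\mathbb E\|\boldsymbol\Delta\|^2\le1/n$. On $\mathcal E$,

$$
\boldsymbol x_{i,T}^++\boldsymbol x_{i,T}^-=-2\boldsymbol\Sigma+O(\delta\tau),\qquad\boldsymbol\Sigma=\sum_t\alpha_t\bar{\boldsymbol e}_t .
$$

The vector $\boldsymbol\Sigma$ is a sum of the $\boldsymbol e_t$ with deterministic weights $O(\alpha)$. Conditioning on $S$ shows that its variance is at most $C(\tau^2/n+\alpha^2T)\le C\tau^2/n$. By Cauchy–Schwarz, the linear terms contribute $O(k\tau(1/n+\delta/\sqrt n))$ to the gap.

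Since $G^2\asymp k$, these estimates and (11) give

$$
\mathrm{gap}\ge G^2\tau\big(c\lambda\delta-C\lambda^2\delta^2-C\delta/\sqrt n-C/n\big).
$$

Taking $\lambda$ constant proves (a) and (b). For Adam and AdaBelief, $\mathbb E\boldsymbol e=0$, so $F\ge0$ and $F(0)\le\tau/4$. The same estimates then give (9). ∎

### D. Time to overfit

Define the *time to overfit* as the infimum of $L\tau$ for which some problem with range at most $1+\delta$ has $\mathrm{gap}\ge G^2/L$. The infimum is over runs with $\alpha L\le c$ and $T\le n^2$.

Theorem 1 bounds this time from below. Equation (8) and Theorem 2, applied with $T=n^2$, bound it from above. Idle layers can be added to any problem. Together these give Table I.

**TABLE I.** Worst-case time to overfit, for large $n$ and $\delta\le c$. The constants may also depend on the fixed number $a>0$.

| Optimizer | Regime | Time to overfit |
|---|---|---|
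| SGD with momentum | $\delta=0$ | $\Theta(n)$ |
| Adam, AdaBelief | $\delta\le n^{-1/2}$ | $\Theta(n)$ |
| Adam, AdaBelief | $\delta\ge n^{-1/2+a}$ | $\Theta(\delta^{-2}\log n)$ |
| Aida | $\ell\le\delta^4n^{1-a}$, $\ \xi\le G_\infty^2$ | $\Theta(\delta^{-2}\log n)$ |
| Aida | $\ell\ge Cn$, $\ \delta\ge C/n$, $\ \xi\le n^{-13}G_\infty^2$ | $\Theta(\delta^{-1})$ |

**Remark 1.** Take $L\tau=\sqrt n$ and measure losses in units of $G^2/L$. Adam and AdaBelief have gap $O(n^{-1/2})$ if $\delta\le n^{-1/4}$, and gap $o(1)$ if $\delta\le cn^{-1/4}\sqrt{\log n}$. At $\delta=Cn^{-1/4}\sqrt{\log n}$, equation (9) with $\lambda=1/(\delta\sqrt n)$ gives training loss at most $o(1)$ and excess population loss $\Omega(1)$. Thus overfitting occurs even while the range tends to one.

**Remark 2.** The results quantify the effect of the position of $\epsilon$ noted in [6]. Give Adam and AdaBelief the same largest adaptive stepsize, and suppose Adam has range $1+x$ with $x$ small. By (4), AdaBelief has range $\sqrt{1+x^2}$. In the regime of the third row of Table I, their times to overfit are $\Theta(x^{-2}\log n)$ and $\Theta(x^{-4}\log n)$, respectively.

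## V. Conclusions

On smooth convex losses, narrowing the range of the adaptive stepsizes provably delays overfitting. For Adam and AdaBelief, the worst-case delay is of order $\delta^{-2}\log n$ until it approaches that of SGD. The range is not the only relevant quantity: at equal guaranteed range, Aida with many layers can overfit quadratically sooner than AdaBelief.

These are worst-case statements, with constants that depend on $\beta_1$ and $\beta_2$. They do not conflict with the gains measured in [6]. The exact time to overfit of Aida outside the two regimes of Table I remains open.

## Appendix A: Proof of Lemma 4 for Cell I

We work on $\mathcal E$ and use a small constant $\iota$, chosen after the ratio $\vartheta/\delta$. Constants in $O(\cdot)$ do not depend on $\iota$. Choose $W$ with $\varrho^{W/2}\le\iota$, and put $M=\lceil1/\iota\rceil$. The assumptions of Theorem 2 allow us to require $\lambda,\delta,\alpha W\le\iota$, and to take $n$ and $\tau$ large in terms of $\iota$.

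**Step 1: linearization.** The gradients of the two halves are $\boldsymbol e_t\pm\boldsymbol d_t$, where

$$
\boldsymbol d_t=r_t(1+\zeta_t\vartheta,\,1-\zeta_t\vartheta)-\mu\chi_t(1,-1),\qquad r_t=h_\lambda'(p_{t-1}+\zeta_t\vartheta s_{t-1}).
$$

Up to time $t_0$, the quantities $p_t,s_t,\boldsymbol d_t$ vanish.

For Adam, set $\varphi(v)=\sqrt v$ and $w(x)_t=x_t$. For the other methods, set $\varphi(v)=v$ and $w(x)_t=\bar x_t-x_t$. Then $(1-\psi)/\delta=\varphi+O(\delta)$ in $C^1$ on the relevant interval. This interval is $[1/256,1]$ for Adam, whose cell gradients have entries of size at least $1/16$, and $[0,1]$ otherwise.

For Aida and $t\ge T_1/2$, the appended coordinates make $\|\boldsymbol m_t\|^2$, $\|\boldsymbol g_t\|^2$ and $\langle\boldsymbol m_t,\boldsymbol g_t\rangle$ all equal to $(Mk/4)(1+O(\iota))$. By (3), its scalars are $1+O(\iota)$. They are common to both halves.

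Let $\boldsymbol V_t=\mathsf V_t[w(\boldsymbol e)^2]$. For all three methods and $t\ge T_1$, it follows that

$$
\hat{\boldsymbol v}_t^\pm=\boldsymbol V_t+O(\iota),\qquad
\hat{\boldsymbol v}_t^+-\hat{\boldsymbol v}_t^-=4\mathsf V_t[w(\boldsymbol e)w(\boldsymbol d)]+O(\iota)H_t(\boldsymbol d).
$$

Since $\boldsymbol m_t^\pm=\bar{\boldsymbol e}_t\pm\bar{\boldsymbol d}_t$, we get $\boldsymbol q_t^+-\boldsymbol q_t^-=2\delta\mathcal L_t(\boldsymbol d)+O(\iota\delta)H_t(\boldsymbol d)$, where

$$
\mathcal L_t(\boldsymbol d)=\varphi(\boldsymbol V_t)\bar{\boldsymbol d}_t+2\varphi'(\boldsymbol V_t)\,\bar{\boldsymbol e}_t\,\mathsf V_t[w(\boldsymbol e)w(\boldsymbol d)].
$$

This map is linear in $\boldsymbol d$ and is $O(H_t(\boldsymbol d))$. Let $Q_t(\boldsymbol d)$ be its first entry minus its second. The updates become

$$
p_t-p_{t-1}=-\alpha_t\big[4\bar r_t+O(\delta)H_t(\boldsymbol d)\big], \tag{12}
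$$
$$
s_t-s_{t-1}=\alpha_t\big[4\mu\bar\chi_t-4\vartheta\,\overline{(\zeta r)}_t+2\delta Q_t(\boldsymbol d)+O(\iota\delta)H_t(\boldsymbol d)\big]. \tag{13}
$$

**Step 2: the mean response.** In this step the labels are independent and uniform, and expectations are limits as $t\to\infty$. A scalar input is applied to both coordinates. The symmetry $\zeta\mapsto-\zeta$ exchanges the coordinates, so

$$
\mathbb EQ_t(1)=0,\qquad\mathbb EQ_t(\zeta)=2c_*,\qquad c_*=\mathbb E\,\mathcal L_t(\zeta)[1]. \tag{14}
$$

We show that $c_*>0$. Write $b_i=(1-\beta_1)\beta_1^i$, $b_j'=(1-\beta_2)\beta_2^j$ and $e_t=\boldsymbol e_t[1]$.

For AdaBelief and Aida, $w(x)_t=\sum_io_ix_{t-i}$ with $o_0=-\beta_1\ne0$. Average first over the signs $\varsigma$ and then over $\zeta$. The second term of $\mathcal L_t$ contributes twice as much as the first, and

$$
c_*=3\,\mathbb E[e_t^2\zeta_t]\sum_{i,j\ge0}b_j'b_{i+j}o_i^2>0,
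$$

because $\mathbb E[e_t^2\zeta_t]=3/128$.

For Adam, $V=\sum_jb_j'e_{t-j}^2$ does not depend on the signs, and

$$
c_*=\sum_{j\ge0}b_j\,\mathbb E\Big[\zeta_{t-j}\Big(\sqrt V+\frac{b_j'e_{t-j}^2}{\sqrt V}\Big)\Big].
$$

With the other labels fixed, the inner bracket increases strictly with $e_{t-j}^2$, and hence with $\zeta_{t-j}$. So $c_*>0$ again.

We now fix $\vartheta=\delta\min\{1,c_*(1-\sqrt\varrho)/24\}$.

**Step 3: deterministic control.** Put $\rho_t=\vartheta\max\{s_t,\mu/\iota\}$ and $a_t=\min\{\lambda,\rho_t\}$. Since $\lambda\ge1/n$, we have $\delta\mu=O(\iota a_t)$. We claim that

$$
s_t\ge-\mu,\qquad|p_t|\le\rho_t+a_t/2,\qquad a_t\ge\sqrt\varrho\,a_{t-1}. \tag{15}
$$

These inequalities hold up to $t_0$. Suppose they hold before $t$, and write $a=a_{t-1}$. For $j\le t$,

$$
|r_j|\le3a_{j-1}\le3\varrho^{-(t-j)/2}a. \tag{16}
$$

Thus $H_t(\boldsymbol d)=O(a+\mu)$, and (12)–(13) give

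$$
p_t-p_{t-1}=-\alpha_t[4\bar r_t+O(\iota a)],\qquad
s_t-s_{t-1}=\alpha_t[4\mu\bar\chi_t+O(\delta)(a+\mu)]. \tag{17}
$$

In one step, $\rho_t$ and $a_t$ change by $O(\alpha\iota a)$ and $p_t$ changes by $O(\alpha a)$. This proves the third inequality in (15). It also shows that all three quantities vary by $O(\iota a)$ over the last $W$ steps.

Suppose $p_t>\rho_t+a_t/2$. For $t-W<j\le t$, we then have $p_{j-1}-\rho_{j-1}\ge a/4$, and hence $r_j\ge a/4$. By (16), older terms contribute $O(\iota a)$ to $\bar r_t$, so $\bar r_t\ge a/5$. Now (17) shows that $p_t-\rho_t-a_t/2$ is smaller than its previous value, which was nonpositive. This is a contradiction. Negative $p_t$ is treated in the same way, which proves the second inequality.

For the first inequality, there are two cases.

- If $s_{t-1}>2\mu/\iota$, then (17) gives $s_t\ge s_{t-1}/2$.
- Otherwise $a\le2\mu$, and the increment is $\alpha_t\mu[4\bar\chi_t+O(\delta)]$. This is at least $-O(\alpha\delta\mu)$ before $t_1$, and at least $c\alpha\mu$ from $t_1$ on.

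Since $\alpha(t_1-t_0)\le1$, the first inequality follows, and the induction is complete.

The same two cases show that $s_t\ge\mu/\iota$ for all $t\ge t_1+C/(\alpha\iota)$, and so for all $t\ge2T/3$. Summing (17) also gives $|s_t|\le C_3\lambda\delta\tau$.

**Step 4: growth.** Let $t>3T/4$, and now write $a=a_{t-W}$. Define $r^{(0)}$ and $r^{(1)}$ by

$$
h_\lambda'(p_{t-W}+\zeta\rho_{t-W})=r^{(0)}+\zeta r^{(1)},\qquad\zeta=\pm1.
$$

Both are $O(a)$. By (15), the interval with center $p_{t-W}$ and radius $\rho_{t-W}$ contains $[a/2,a]$ or $[-a,-a/2]$. Since $a\le\lambda$, this implies $r^{(1)}\ge a/4$.

By (16) and the slow variation established in Step 3,

$$
Q_t(\boldsymbol d)=r^{(0)}Q_t(1)+r^{(1)}Q_t(\zeta)+O(\iota a+\mu).
$$

Condition on $S$ and on the indices up to $t-W$. These determine $\mathcal E$, $a$, $r^{(0)}$ and $r^{(1)}$. The law of the next $W$ labels is within $Wn^{-1/3}\le\iota$ of the uniform product law. Older labels affect $Q_t(1)$ and $Q_t(\zeta)$ by $O(\varrho^W)$. Hence (14) holds conditionally, up to $O(\iota)$.

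By (16) and the choice of $\vartheta$, we have $4\vartheta|\overline{(\zeta r)}_t|\le c_*\delta a_{t-1}/2$. The term $4\mu\bar\chi_t$ in (13) dominates all errors $O(\delta\mu)$. Consequently,

$$
s_t-s_{t-1}\ge\alpha\delta aZ_t,
$$

where $Z_t=O(1)$ has conditional mean at least $c_*/2-O(\iota)\ge c_*/4$.

Consider the potential

$$
U(s)=\int_{\mu/\iota}^s\frac{du}{\min\{\lambda,\vartheta u\}}.
$$

Between $s_{t-1}$ and $s_t$, the denominator is $a(1+O(\iota))$. Thus $U(s_t)-U(s_{t-1})\ge\alpha\delta(Z_t-O(\iota))$. Since $U(s_t)\ge0$ for $t\ge2T/3$, summing over $t>3T/4$ gives

$$
\mathbb E[U(s_T)\mid\mathcal E]\ge c_*\delta\tau/40.
$$

On the other hand, $U(s)\le s/\lambda+\vartheta^{-1}\log(1/(\vartheta\mu))\le s/\lambda+C\delta^{-1}\log n$. When $\delta^2\tau\ge C\log n$ with a sufficiently large constant, we obtain $\mathbb E[s_T\mid\mathcal E]\ge c_*\lambda\delta\tau/80$. ∎

## Appendix B: Proof of Lemma 4 for Cell II

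The two gradients are $g_t^-=e_t$ and $g_t^+=e_t+\mu\chi_t$. In a layer with one parameter, (3) gives $w=0$ when $g=0$. When $m,g\ge(1-\beta_1)\mu$, it gives $w=m-g+O(1/n)$, because $\xi\le n^{-13}$.

If $\omega_t=1$, both halves therefore have $w_t^\pm=\bar e_t-e_t+O(1/n)$. If $\omega_t=0$, then $w_t^-=0$, while $w_t^+=\bar e_t+O(1/n)$ for $t\ge t_1$.

Let $I_t$ indicate that $t>T/2$ and $(\omega_{t-1},\omega_t)=(1,0)$. We always have $\bar e_t\ge0$, and $\bar e_t\ge\beta_1(1-\beta_1)/4$ when $I_t=1$. It follows that

$$
\hat v_t^+-\hat v_t^-\ge cI_t-O(1/n).
$$

The update of the read-out is

$$
s_t-s_{t-1}=\alpha_t\big[(\psi(\hat v_t^-)-\psi(\hat v_t^+))\,\bar e_t+O(\mu)\big].
$$

For small $\delta$, we have $-\psi'\in[\delta/2,2\delta]$ on $[0,1]$. The increment is thus $O(\alpha\delta)$ in absolute value, and it is at least $\alpha\delta(cI_t-O(1/n))$. Since $\mathbb E[I_t\mid\mathcal E]\ge1/5$ for $t>T/2$, summation proves both claims. ∎
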